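# Sharp times and thresholds for localization in neural receptive fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU neuron trained on translation-invariant, non-Gaussian stimuli can develop a localized receptive field. Lufkin, Saxe and Grant described the early part of this process by an approximate equation and inferred a kurtosis criterion for localization. We analyze the exact gradient flow from random initialization and prove bounds that hold for all times. On a ring of $N$ sites, localization sets in irreversibly at time $(q_*+o(1))N/(\gamma\log N)$. Here $\gamma>0$ is an explicit fourth-order statistic of the data and $q_*\in[\frac12,\frac34]$ is a universal constant. For two-dimensional images there is a sharp threshold, given by the optimal Gagliardo–Nirenberg constant, and just above it the outcome depends on the initialization. In three dimensions the neuron does not localize, however negative the excess kurtosis.

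## 1 Introduction

Many neurons in early sensory areas respond to only a small patch of their input [HW59]. Sparse coding and independent component analysis reproduce such filters by optimizing an efficiency criterion [OF96, BS97]. Similar filters also appear in classifiers trained without one.

Ingrosso and Goldt [IG22] isolated this effect in a lengthscale discrimination task and traced it, in a neuron with cubic activation, to the fourth cumulant tensor of the inputs. Harsh et al. [Har+20] had described a reaction–diffusion mechanism for localization in Boltzmann machines. The closest work to ours is that of Lufkin, Saxe and Grant [LSG24]. Under assumptions on the conditional moments of the data, their main lemma approximates the early gradient flow of a ReLU neuron. From it they argue, with support from simulations, that sufficiently negative excess kurtosis produces localization.

That lemma has an unquantified $o_N(1)$ error, while the cubic term responsible for localization initially has size $N^{-3/2}$ per coordinate. It therefore does not determine whether or when the true flow localizes. Learning times are known for planted directions [BGJ21], orthogonal features [Ren+25] and a planted Fourier phase [RMG26]. In the present task no direction is planted, and the initialization is smoothed for a long time before the nonlinearity matters.

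In this work, we follow the true flow through that period. On the ring we derive a limit equation that is valid until localization begins, compute the onset time to leading order, and prove that the change is permanent. For images we find the exact threshold for localization. For volumes we show that localization fails even when it would lower the loss.

## 2 Modeling approach

We use the single-neuron setting of [LSG24], on the torus $(\mathbb Z/L\mathbb Z)^d$ with $N=L^d$ sites and $d\in\{1,2,3\}$. Their analysis concerns $d=1$.

### 2.1 Architecture and learning algorithm

The label $Y$ is uniform on $\{0,1\}$, and the weights follow
$$\dot w=-2\nabla\mathcal L(w),\qquad \mathcal L(w)=\mathbb E\big(Y-\operatorname{ReLU}\langle w,X\rangle\big)^2,\qquad w(0)=\sigma\zeta/\sqrt N .$$
Here $\zeta$ is a standard Gaussian vector and $\sigma>0$ is fixed. Our results hold for every solution of this equation. As in [IG22, LSG24], localization is measured by the inverse participation ratio $\operatorname{IPR}(w)=\|w\|_4^4/\|w\|_2^4\in[1/N,1]$.

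### 2.2 Stimulus properties

We assume the following, with constants independent of $L$.

> **(S1) Symmetry.** Each class is invariant under translations and under $X\mapsto-X$.
>
> **(S2) Short-range dependence.** The covariances of both classes and the fourth cumulants $\kappa_{ijkl}$ of class 1 decay exponentially in the diameter of their index set. They converge entrywise as $L\to\infty$. In class 1, $\sum_{i_2,\dots,i_n}|\kappa(X_0,X_{i_2},\dots,X_{i_n})|\le C^nn!$ for all $n$.
>
> **(S3) Non-lattice values.** Class 1 has a density and satisfies $|\mathbb Ee^{i\langle\theta,X\rangle}|\le C\big(\sum_j\min(\theta_j^2,1)\big)^{-6}$.
>
> **(S4) Lengthscale contrast.** Let $\lambda_y(k)$, $k\in[-\pi,\pi]^d$, be the limiting power spectrum of class $y$. Then $\lambda_1>0$. The function $\omega=\lambda_0-\lambda_0(0)\lambda_1/\lambda_1(0)$ is positive for $k\ne0$, and $\omega(k)=D|k|^2+o(|k|^2)$ with $D>0$.

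Property (S4) says that class 1 is most dominant at zero frequency. The data enter our results through the limiting quantities
$$\chi=\lambda_1(0),\quad \alpha=\lambda_0(0)+\lambda_1(0),\quad \bar\kappa=\sum_{j,k,l}\kappa_{0jkl},\qquad \gamma=-\frac{\alpha\bar\kappa}{6\chi^2},\qquad \Gamma=\frac\gamma D .$$
We do not assume that the data are close to Gaussian.

### 2.3 Data models for lengthscale discrimination

Appendix B.8 verifies (S1)–(S4) for two families.

**Ising.** For $d=1$, draw class $y$ with probability proportional to $\exp(J_y\sum_i x_ix_{i+1})$, where $0\le J_0<J_1$. Then add independent Gaussian pixel noise of any sufficiently small fixed positive variance.

**NLGP($g$).** Let $X_i$ be $\operatorname{erf}(g\tilde X_i)$ normalized to unit variance, where $\tilde X$ is Gaussian with periodized covariance $e^{-|i-j|^2/\xi_y^2}$. Every gain $g\in(0,\infty)$ is allowed. Property (S4) holds if $\xi_0^{-2}-\xi_1^{-2}>d\log(1+\sqrt\pi\,\xi_1)$. This covers the pair $(\xi_0,\xi_1)=(0.3,0.7)$ used in [LSG24].

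## 3 Theoretical results

We first give the effective dynamics on the ring and the resulting localization time. We then turn to images and volumes. All proofs are in Appendix B.

### 3.1 An effective equation valid until localization begins

Let $d=1$ and $\gamma>0$. The relevant time and length scales are
$$T=\frac N{\gamma\log N},\qquad \ell=\sqrt{DT}.$$
On these scales the weights obey an equation with no free parameters:
$$\partial_\tau Z=\partial_y^2Z+\frac Z{4\tau}+Z^3.\tag1$$
Let $G_\tau$ be the heat kernel of $\partial_y^2$. For $f\in L^2(\mathbb R)$, let $Z_f$ be the bounded solution of (1) defined by
$$Z(\tau)=(8\pi\tau)^{1/4}G_\tau*f+\int_0^\tau(\tau/s)^{1/4}\,G_{\tau-s}*Z(s)^3\,ds.\tag2$$
Write $\mathcal T(f)$ for its blow-up time, and put
$$q_*=\inf_{\|f\|_2\le1}\mathcal T(f).$$

**Lemma 1.** *We have $\frac12\le q_*\le\frac34$. There are events of probability tending to one with the following property. For any sequence of initializations in these events and any sites $i_N$, a subsequence of*
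$$(y,\tau)\longmapsto\sqrt{\frac N{\log N}}\;\frac{w_{i_N+\lfloor\ell y\rfloor}(T\tau)}{\|w(T\tau)\|_2}$$
*converges locally uniformly on $\mathbb R\times(0,q_*)$ to some $Z_f$ with $\|f\|_2\le1$. Every such $f$ occurs for a suitable choice of sites.*

The term $Z/4\tau$ is the amplification that restores the norm lost to diffusion. Since every profile in the unit ball is present somewhere in the initialization, the fastest profile sets the time of localization.

### 3.2 The time of localization on the ring

**Theorem 2.** *Assume (S1)–(S4), $d=1$ and $\gamma>0$. Fix $\varepsilon\in(0,\frac14)$. With probability tending to one:*

*(a) $\operatorname{IPR}(w(t))\le C\log N/N$ for all $t\le(q_*-\varepsilon)T$.*

*(b) $\operatorname{IPR}(w(t))\ge N^{-1/2-\varepsilon}$ for all $t\ge(q_*+\varepsilon)T$.*

*(c) There is a set $\mathcal I$ of at most $N^{1/2+\varepsilon}$ sites, obtained by thresholding linear filters of $w(0)$, with the following property. At some time between those in (a) and (b), the largest entry of $|w|$ lies in $\mathcal I$ and exceeds $N^{-1/4-\varepsilon}\|w\|_2$.*

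Thus the effective number of weights, $1/\operatorname{IPR}$, falls from $N^{1-o(1)}$ to at most $N^{1/2+o(1)}$ within a window of length $o(T)$, and stays there or below. To leading order, the onset time depends on neither the diffusion constant $D$ nor the initialization scale $\sigma$.

### 3.3 The threshold for localization in images

Let $Q$ be the positive radial $H^1$ solution of $\Delta Q-Q+Q^3=0$ on $\mathbb R^2$, and put $\Gamma_c=\|Q\|_2^2\approx11.70$.

**Theorem 3.** *Assume (S1)–(S4) and $d=2$. There is a universal countable set $\mathcal M\subset\{\Gamma_c\}\cup[2\Gamma_c,\infty)$ for which the following hold as $L\to\infty$.*

*(a) If $\Gamma<\Gamma_c$, then $\sup_{t\ge0}\operatorname{IPR}(w(t))\le C\log N/N$ with probability tending to one.*

*(b) If $\Gamma>\Gamma_c$ and $\Gamma\notin\mathcal M$, then with probability bounded away from zero, $\operatorname{IPR}(w(t))\ge c$ for all $t\ge CN$.*

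*(c) If $\Gamma_c\le\Gamma<2\pi^2$, then the bound in (a) holds with probability bounded away from zero.*

*The constants $c,C>0$ do not depend on $L$.*

Just above $\Gamma_c$, both outcomes therefore have positive probability. In that range no statistic of the data determines whether a given run localizes.

### 3.4 Case study: volumes do not produce localization

**Proposition 4.** *Assume (S1)–(S4) and $d=3$. For any $\gamma$, with probability tending to one,*
$$\sup_{t\ge0}\operatorname{IPR}(w(t))\le C\frac{\log N}N,\qquad \inf_{t\ge0}\mathcal L(w(t))\ge\frac12-\frac\chi{2\pi\alpha}-o(1).$$

The special role of $d=2$ is familiar from ground states of the cubic Schrödinger energy [Wei83, Wei99] and from its norm-preserving gradient flow [ACS22]. Our results show that it also governs the randomly initialized neuron.

## 4 Consequences for the standard data models

**Ising.** As the pixel noise tends to zero,
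$$\gamma\to\frac{(e^{2J_0}+e^{2J_1})(3e^{4J_1}-1)}{6e^{2J_1}}>0.$$
For the couplings $(0.3,0.7)$ of [LSG24] this is about $11.68$, and Theorem 2 gives the onset time $q_*N/(\gamma\log N)$.

**NLGP signals and images.** We have $\gamma>0$ when $g$ is small, and also when $g$ is large and $\xi_1$ is small. On the ring, every sufficiently small fixed gain therefore leads to localization as $N\to\infty$. For images, $\Gamma\to0$ as $g\to0$, so small gains do not. On the other hand, $\Gamma\to\infty$ when $g$ is large and $\xi_1=2\xi_0\to0$. By continuity, every regime of Theorem 3 occurs.

**NLGP volumes.** Take $g$ large and $\xi_1=2\xi_0$ small. The marginal excess kurtosis is then close to its minimum $-2$. A single-pixel filter achieves the loss $\frac12-\frac18(\mathbb E|X_0|)^2\approx0.375$. By Proposition 4 the trained neuron stays delocalized, and its loss does not fall below about $\frac12-\frac1{4\pi}\approx0.420$.

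## 5 Conclusions

We have replaced the early-time approximation of [LSG24] by theorems about the exact flow. They give a sharp onset time on the ring, a sharp threshold for images, and the absence of localization for volumes.

Several points remain unproved. On the ring we obtain $\operatorname{IPR}\ge N^{-1/2-o(1)}$, and do not follow the further contraction to bounded width. For images we do not compute the probability of localization or treat $\Gamma\in\mathcal M$ in part (b). Our assumptions exclude the noiseless Ising model and the heavy-tailed Kur family of [LSG24], and we consider only one neuron.

## A Definitions and notation

### A.1 Notation

Lattice norms use counting measure, and $\partial$ is the nearest-neighbor gradient. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $L$, which is always large. In exact identities, $\chi,\alpha,\bar\kappa,\gamma,\omega$ denote their finite-$L$ versions. These converge by (S2), the spectra together with all their derivatives. In particular $\omega(k)\asymp|k|^2$.

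Let $\Sigma_y$ be the class covariances, and set
$$B=\Sigma_1/\chi,\qquad \Omega=\Sigma_0+\Sigma_1-\alpha B,\qquad P_t=e^{-t\Omega},\qquad \rho=\sqrt{2\chi/\pi}\,/\alpha .$$
The Fourier symbols of $\Omega$ and $B$ are $\omega$ and $\hat B=\lambda_1/\chi$. We work with $u=w/\rho$, so that $u(0)=\bar\sigma\zeta/\sqrt N$ with $\bar\sigma=\sigma/\rho$. Write
$$h=\|u\|_\infty,\quad \mu=\|u\|_4^4,\quad m=\langle u,Bu\rangle^{1/2},\quad \mathcal J=\|\partial u\|_2^2+(m-1)^2,\quad H_*=\sqrt{\log N/N}.$$
Note that $\|u\|_2^2=m^2+O(\|\partial u\|_2^2)$. With $F(u)=\mathbb E[\,|\langle u,X\rangle|\mid Y=1]$, sign symmetry gives
$$\mathcal L=\frac12-\frac\chi{2\pi\alpha}+\frac{\rho^2}2E(u),\qquad E(u)=\frac12\langle u,\Omega u\rangle+\frac\alpha2(m-1)^2+\alpha m-\frac{F(u)}\rho.\tag3$$
The flow is $\dot u=-\nabla E(u)$, and $E$ is $C^1$ away from $0$ by (S3).

By (S2) and Hölder's inequality, $F(u)\asymp\|u\|_2$. Since $\frac12\frac d{dt}\|u\|_2^2=F(u)/\rho-\langle u,(\Sigma_0+\Sigma_1)u\rangle$, the bound $\|u\|_2\asymp1$ persists for all time. We assume this bound throughout, so $\operatorname{IPR}\asymp\mu\lesssim h^2$.

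We use countably many estimates on $\zeta$, each of probability tending to one. By diagonalization there are events of probability tending to one along which each estimate eventually holds. A sequence of initializations from these events is called *typical*. It suffices to prove our high-probability claims along typical sequences.

### A.2 Results quoted from the literature

**(Q1)** [MZ00] A solution of $Z_\tau=Z_{yy}+Z^3$ on $\mathbb R\times(-\infty,0)$, possibly sign-changing, with $|Z|\le C|\tau|^{-1/2}$ is independent of $y$.

**(Q2)** [Wei83, Kwo89] On $\mathbb R^2$, $\int\varphi^4\le\frac2{\Gamma_c}\int|\nabla\varphi|^2\int\varphi^2$. Every positive $H^1$ solution of $\Delta\psi-\psi+\psi^3=0$ is a translate of $Q$.

**(Q3)** [Wil96, Ch. 8] Let $\psi_n$ be bounded in $H^1(\mathbb R^2)$, with $\Delta\psi_n-\psi_n+\psi_n^3\to0$ in $H^{-1}$. Along a subsequence, and up to $o(1)$ in $H^1$, $\psi_n$ is a finite sum of translates of fixed nonzero solutions whose mutual distances diverge.

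**(Q4)** [Chi03] Let $I$ be an analytic functional on a Hilbert space, with Fredholm Hessian at a critical point $\psi_0$. Then $|I(\psi)-I(\psi_0)|^\vartheta\le C\|I'(\psi)\|$ near $\psi_0$, for some $\vartheta\in(0,1)$.

**(Q5)** [AR95] Let $(g_a)_{a\le n}$ be centered and jointly Gaussian, and let $\psi$ be smooth with bounded derivatives. Then $\kappa(\psi(g_1),\dots,\psi(g_n))$ is the sum, over trees on $\{1,\dots,n\}$, of
$$\prod_{\text{edges }ab}\operatorname{Cov}(g_a,g_b)\cdot\mathbb E\prod_a\psi^{(\deg a)}(g_a').$$
Here $g'$ is a tree-dependent mixture of Gaussian vectors with the same one-dimensional marginals as $g$.

**(Q6)** [Shl86] In a zero-field Ising ferromagnet, $(-1)^{n-1}\kappa(X_{i_1},\dots,X_{i_{2n}})\ge0$.

We also use the Gagliardo–Nirenberg inequality on the discrete torus, for $(d,p)\in\{(2,4),(2,6),(3,4)\}$:
$$\|f\|_p^p\lesssim\big(\|\partial f\|_2+\|f\|_2/L\big)^{d(p-2)/2}\,\|f\|_2^{\,p-d(p-2)/2}.\tag{GN}$$

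## B Proofs of theoretical results

### B.1 Expansion of the gradient

**Lemma 5.** *We have $-\nabla E(u)=-\Omega u+bBu+\mathcal N$, where $b=\alpha(1/m-1)+O(\mu)$ is a scalar and*
$$\mathcal N_i=-\frac\alpha{6\chi^2m^3}\sum_{j,k,l}\kappa_{ijkl}u_ju_ku_l+r_i,\qquad \|r\|_2\lesssim\|u\|_{10}^5\lesssim\min(h^4,\mu^{5/4}).$$

*Proof.* This is an Edgeworth expansion. All terms are $O(1)$, so we may assume that $h$ is small. Fix a unit vector $a$. In class 1, let $S=\langle u,X\rangle$, $V=\langle a,X\rangle$ and $s^2=\mathbb ES^2=\chi m^2$. Then $\langle a,\nabla F\rangle=\mathbb E[V\operatorname{sign}S]$.

By (S2) and Hölder's inequality,
$$|\kappa_n(S)|\le C^nn!\,\|u\|_n^n,\qquad |\kappa(V,\underbrace{S,\dots,S}_n)|\le C^{n+1}(n+1)!\,\|u\|_{2n}^n .$$
Odd cumulants vanish, and $\mu^2+\mu\|u\|_6^3\lesssim\|u\|_6^6\lesssim\|u\|_{10}^5$. For $|x|\le c/h$ the cumulant series converge geometrically and give
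$$\mathbb Ee^{ixS}=e^{-s^2x^2/2}\Big(1+\frac{\kappa_4(S)x^4}{24}\Big)+O\big((x^6+x^8)e^{-s^2x^2/4}\|u\|_6^6\big),$$
$$\mathbb E[V\sin xS]=\mathbb Ee^{ixS}\Big(x\kappa(V,S)-\frac{x^3}6\kappa(V,S,S,S)+O(|x|^5\|u\|_{10}^5)\Big).$$

For $|x|\ge c/h$ we have $\sum_j\min(x^2u_j^2,1)\gtrsim h^{-2}$. By (S3), the characteristic function of $X$ is $O(h^{12})$ at both $xu$ and $xu+h^6a$. Its second derivative along $a$ is bounded, so Taylor's formula gives $|\mathbb E[V\sin xS]|\lesssim h^6$.

Put $\epsilon=h^{10}$. The function $\frac2\pi\int_0^\infty\sin(xS)e^{-\epsilon^2x^2/2}\frac{dx}x$ differs from $\operatorname{sign}S$ by at most $e^{-S^2/2\epsilon^2}$. Moreover,
$$\mathbb Ee^{-S^2/\epsilon^2}\lesssim\epsilon\int|\mathbb Ee^{ixS}|\,e^{-\epsilon^2x^2/4}dx\lesssim h^{10}.$$
By Cauchy–Schwarz, replacing $\operatorname{sign}S$ by this function costs $O(h^5)$. The range $x\ge c/h$ contributes $O(h^6\log(1/h))$. Integrating over the remaining range yields
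$$\mathbb E[V\operatorname{sign}S]=\sqrt{\frac2\pi}\Big(\frac{\kappa(V,S)}s+\frac{\kappa(V,S)\kappa_4(S)}{8s^5}-\frac{\kappa(V,S,S,S)}{6s^3}\Big)+O(\|u\|_{10}^5).$$
Substituting this into the gradient of (3) proves the lemma. ∎

We record three consequences. First, Hölder's inequality and the exponential decay of $\kappa_{ijkl}$ give
$$\|\mathcal N\|_2\lesssim\|u\|_6^3\lesssim h^2,\quad \|\mathcal N\|_\infty\lesssim h^3,\quad \|\mathcal N-\gamma m^{-3}u^3\|_2\lesssim\|\partial u\|_2\|u\|_6^2+\mu^{5/4}.\tag4$$

Second, $F=\langle u,\nabla F\rangle$ gives $\alpha m-F/\rho=\alpha\kappa_4(S)/(24\chi^2m^3)+O(\mu^{5/4})$. Also $|\kappa_4(S)|\lesssim\mu$ and $|\kappa_4(S)-\bar\kappa\mu|\lesssim\|\partial u\|_2\,\mu^{3/4}$. Hence
$$E=\tfrac12\langle u,\Omega u\rangle+\tfrac\alpha2(m-1)^2-\tfrac\gamma4\mu+O\big(\mu^{1/4}(\mathcal J+\mu)\big),\qquad c\mathcal J-C\mu\le E\lesssim\mathcal J+\mu.\tag5$$
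Since $E$ decreases along the flow, a negative value of $E$ forces $\mu\gtrsim|E|$ at all later times.

Third, $m\dot m=\langle Bu,\dot u\rangle=-\alpha(m-1)\|Bu\|_2^2/m+O(\|\partial u\|_2^2+\mu)$. Therefore, at time $t$,
$$|m-1|+|b|\lesssim e^{-ct}+\sup_{[t/2,t]}\big(\|\partial u\|_2^2+\mu\big).\tag6$$

### B.2 The linear phase

**Kernel estimates.** Let $\tilde\omega\asymp|k|^2$ be an even periodic symbol with uniformly bounded derivatives. Let $p_t$ be the kernel of $e^{-t\tilde\omega}$ on $\mathbb Z^d$. In the variable $k'=k\sqrt{1+t}$, this multiplier and its first two derivatives are $O(e^{-c|k'|^2})$. Plancherel's identity gives
$$\sum_x\big(1+|x|^2/(1+t)\big)^2p_t(x)^2\lesssim(1+t)^{-d/2}.$$
Since $d\le3$, Cauchy–Schwarz gives $\|p_t\|_1\lesssim1$, with uniformly small tails on the scale $\sqrt{1+t}$. Fourier inversion, interpolation and dominated convergence then give two facts.

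- **(K1)** On the torus, $e^{-t\tilde\omega}$ is uniformly bounded on every $\ell^p$. For $t\lesssim L^2$, its $\ell^p\to\ell^\infty$ norm is $O((1+t)^{-d/2p})$.
- **(K2)** Let $d=1$ and $\ell'\to\infty$, and suppose $t\tilde\omega(k/\ell')\to\tau k^2$ with $\tau>0$. Then $\ell'p_t(\lfloor\ell'\cdot\rfloor)\to G_\tau$ in $L^1$ and $L^2$.

Put $\beta(t)=\int_0^tb$ and $U(t,s)=\exp\big(-(t-s)\Omega+(\beta(t)-\beta(s))(B-1)\big)$. Duhamel's formula reads
$$u=e^\beta(z+v),\qquad z(t)=U(t,0)u(0),\qquad v(t)=\int_0^tU(t,s)e^{-\beta(s)}\mathcal N(s)\,ds.\tag7$$

**Lemma 6.** *There is $h_0>0$ such that, along typical sequences and for as long as $h\le h_0$,*
$$\|U(t,s)\|_{p\to p}\lesssim1,\qquad \|\partial U(t,s)\|_{2\to2}\lesssim(1+t-s)^{-1/2},\qquad \|z(t)\|_2\gtrsim\|P_{2t}u(0)\|_2 .$$
*Moreover, $U(t,0)$ is $P_{t/2}$ times a convolution that is uniformly bounded on every $\ell^p$.*

*Proof.* Typically $h(0)\to0$, and the spectral measure of $u(0)$ converges weakly to $\bar\sigma^2$ times the uniform probability measure $dk$.

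Fix a constant $t_0$. On $[0,t_0]$, Gronwall's inequality gives $h\to0$, so $\|v\|_2\to0$. Thus
$$\|u\|_2^2=\bar\sigma^2\int e^{-2t\omega+2\beta\hat B}dk+o(1).$$
As $\|u\|_2\lesssim1$ and $\hat B\ge c$, this forces $\beta\le C\log(2+t)$, with $C$ independent of $t_0$. Splitting the corresponding integral for $\langle u,\Omega u\rangle$ at $\omega=t^{-1/2}$ gives $\|\partial u\|_2^2\lesssim t^{-1/2}+o(1)$. By (5) and (6), $E(t_0)\lesssim t_0^{-1/2}$.

For $t\ge t_0$, (5) now gives $|b|\lesssim t_0^{-1/4}+h_0$. Choose $t_0$ and $h_0$ so that $|b|\,|\hat B-1|\le\omega/4$. For $t>s\ge t_0$, the symbol of $U(t,s)$ is then $e^{-(t-s)\tilde\omega}$ with $\frac34\omega\le\tilde\omega\le\frac54\omega$. The interval $[0,t_0]$ contributes a bounded factor with bounded inverse. The claims follow from (K1) and Plancherel's identity. ∎

**Lemma 7.** *Consider a typical sequence. Let $n,\eta$ be positive continuous functions on $[0,t']$ with $\sup\eta\to0$. Suppose that*
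$$\|P_{2t}u(0)\|_2\asymp\|P_{t/4}u(0)\|_2\asymp n(t),\qquad \|P_{t/2}u(0)\|_\infty\lesssim\eta(t)n(t),$$
*and that $n(s)\eta(s)^j\lesssim\big(\frac{1+t}{1+s}\big)^{4/5}n(t)\eta(t)^j$ for $s\le t$ and $j=2,3$. If $\delta(t)=(1+t)\eta(t)^2$ stays below a small constant, then on $[0,t']$,*
$$e^{-\beta}\asymp n,\quad h\lesssim\eta,\quad \|\partial u\|_2^2\lesssim\frac1{1+t},\quad \|v\|_2+\sqrt{1+t}\,\|\partial v\|_2+\frac{\|v\|_\infty}\eta\lesssim\delta n .$$

*Proof.* Consider the times up to which $h\le h_0$, $\|v\|_2\le\|z\|_2/2$ and $\|v\|_\infty\le\eta n$. There, Lemma 6 gives $\|z\|_2\asymp n$, $\|z\|_\infty\lesssim\eta n$ and $\|\partial z\|_2\lesssim n/\sqrt{1+t}$. Hence $e^{-\beta}\asymp n$ and $h\lesssim\eta$.

By (4), $e^{-\beta}\mathcal N$ is $O(n\eta^2)$ in $\ell^2$ and $O(n\eta^3)$ in $\ell^\infty$. Integrating in (7) gives the stated bound on $v$. For small $\delta$ all three conditions are strictly improved, so they persist until $t'$. ∎

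Let $t_1=c_1N/\log N$ for $d\le2$, with $c_1$ small, and let $t_1=L^2/\sqrt{\log N}$ for $d=3$. Typically, uniformly for $t=O(t_1)$,
$$\|P_tu(0)\|_2^2=(1+o(1))\frac{\bar\sigma^2}N\sum_ke^{-2t\omega(k)}\asymp(1+t)^{-d/2},\qquad \|P_tu(0)\|_\infty\lesssim H_*(1+t)^{-d/4}.\tag8$$
For the first estimate, the relative variance is $O((1+t)^{d/2}/N)$. Apply Chebyshev's inequality on a fine geometric grid of values of $1+t$, and use monotonicity in $t$. For the second, take a union bound over sites and dyadic times, and use (K1).

So Lemma 7 applies on $[0,t_1]$ with $n=(1+t)^{-d/4}$ and $\eta=H_*$. Together with (5) and (6), it gives
$$h\lesssim H_*\ \text{ on }[0,t_1],\qquad E(t_1)\lesssim1/t_1.\tag9$$

### B.3 Bounds for the limit equation

**Lemma 8.** *We have $\frac12\le q_*\le\frac34$. If $\|f\|_2\le a\le1$, then $\|Z_f(\tau)\|_\infty\le C_0(q_*/a^2-\tau)^{-1/2}$ for $\tau<q_*/a^2$.*

*Proof.* Since $\|G_\tau\|_2=(8\pi\tau)^{-1/4}$, the first term of (2) is bounded by $\|f\|_2$. Local existence and uniqueness follow by contraction. Picard iteration gives $|Z_f|\le Z_{|f|}$, so we take $f\ge0$. It also gives $Z_{\lambda f}\ge\lambda Z_f$ for $\lambda\ge1$. The function $W_f=(8\pi\tau)^{-1/4}Z_f$ solves
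$$W_\tau=W_{yy}+\sqrt{8\pi\tau}\,W^3,\qquad W(0)=f.$$

Put $p=G_\tau*f$. Then $(1-2\|f\|_2^2\tau)^{-1/2}p$ is a supersolution, so $q_*\ge\frac12$. The function $p\,(1-\frac43\sqrt{8\pi}\,\tau^{3/2}p^2)^{-1/2}$ is a subsolution, because it is the reaction flow applied to $p$ and is convex in $p$. For $f=G_{3/4}/\|G_{3/4}\|_2$ it blows up by time $\frac34$.

Now let $\|f\|_2\le1$. The supersolution bounds $Z_f$ for $\tau\le\frac38$. For $\tau\in(\frac38,q_*)$ we use the concave truncation idea of [Bre+96].

The map $Z\mapsto\lambda Z(\lambda y,\lambda^2\tau)$ preserves (1) and multiplies $\|f\|_2$ by $\lambda$. Take $\lambda^2=1+q_*-\tau$. Then $\bar W=W_{\lambda f}$ exists until time $q_*/\lambda^2>\tau$. The supersolution gives $\bar W(\frac14)\le A$ for an absolute constant $A$.

Put $\epsilon=(\lambda^2-1)/A^2$ and $\Psi(x)=x/\sqrt{1+\epsilon x^2}$. This function is concave for $x\ge0$ and satisfies $\Psi'(x)x^3=\Psi(x)^3$. So $\Psi(\bar W)$ is a supersolution. At time $\frac14$ it is at least $\bar W/\lambda\ge W_f$. Hence
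$$W_f(\tau)\le\epsilon^{-1/2}=A(q_*-\tau)^{-1/2}.$$
The case $a<1$ follows by scaling. ∎

### B.4 Proof of Lemma 1

In this subsection and the next, $d=1$ and $\gamma>0$, and $c_1$ is so small that $t_1\le T/4$. *Rescaling at height $H$* around a site $i$ and a time $t$ means forming
$$Z_N(y,\tau)=H^{-1}u_{i+\lfloor y\sqrt{D/\gamma}/H\rfloor}\big(t+\tau/(\gamma H^2)\big).$$
For $H=H_*$, the units of length and time are $\ell$ and $T$.

**Lemma 9.** *Let $H\to0$ and $\tau_N\to\tau_+>\tau_-$. Suppose that on $[\tau_-,\tau_N]$ both $Z_N$ and $b/(\gamma H^2)$ are uniformly bounded, and that $m\to1$ uniformly. Then a subsequence of $Z_N$ converges, locally uniformly for $\tau>\tau_-$ and up to the final time, to a bounded mild solution of*
$$Z_\tau=Z_{yy}+\bar b(\tau)Z+Z^3,$$
*where $\bar b$ is the weak-∗ limit of $b/(\gamma H^2)$.*

*Proof.* Write Duhamel's formula with $P_t$ and the forcing $bBu+\mathcal N$. After rescaling, the forcing is bounded, by (4). By (K1) and (K2), the kernels can be replaced by heat kernels with an error that is uniformly $o(1)$ away from $\tau_-$. So $Z_N$ is asymptotically equicontinuous, and a subsequence converges.

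The kernels of $B$ and $\kappa$ are uniformly summable, and $\|r\|_\infty\lesssim H^4$. Hence $Bu/H\to Z$ and $\mathcal N/(\gamma H^3)\to Z^3$, and we pass to the limit in Duhamel's formula. ∎

**Step 1: profiles present in the initialization.** This step is a functional law of the Strassen–Révész type [Rév79]. For $\varphi\in C_c^\infty(\mathbb R)$, let
$$R_i(\varphi)=(\ell\log N)^{-1/2}\sum_j\zeta_{i+j}\,\varphi(j/\ell).$$
This is Gaussian with variance $(\|\varphi\|_2^2+o(1))/\log N$.

A grid of mesh $\ell/\log N$ has $N^{1/2+o(1)}$ points, and the increment from any site to the grid has variance $O(\log^{-3}N)$. Two union bounds give $\max_i|R_i(\varphi)|\le\|\varphi\|_2+o(1)$.

Fix an orthonormal basis $(\varphi_r)\subset C_c^\infty$ of $L^2$, and apply this bound to its finite rational combinations. For any sites $i_N$, we obtain a subsequence along which $R_{i_N}(\varphi_r)\to\langle f,\varphi_r\rangle$ for every $r$, with $\|f\|_2\le1$. We call $f$ a *profile* of these sites.

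Conversely, let $x\in\mathbb R^k$ with $|x|<1$. The vector $(R_i(\varphi_r))_{r\le k}$ lies in a given neighborhood of $x$ with probability at least $N^{-|x|^2/2-o(1)}$. There are $N^{1/2-o(1)}$ sites at which these vectors are independent, so typically one of them succeeds. By diagonalization, every $f$ in the unit ball is a profile.

Next fix a rational $a\in(0,1)$ and a dense sequence $(\psi_r)$ of unit vectors in the span of the basis. Let
$$\mathcal I=\{i:\ \max_{r\le k_N}R_i(\psi_r)>a\},$$
where $k_N\to\infty$ slowly. Markov's inequality gives $|\mathcal I|\le N^{1-a^2/2+o(1)}$. Every profile of sites outside $\mathcal I$ has norm at most $a$.

Finally, put $Y_i(y,\tau)=(\ell/\log N)^{1/2}(P_{T\tau}\zeta)_{i+\lfloor\ell y\rfloor}$. By (K2) and a union bound over all sites,
$$\max_i|Y_i(y,\tau)-R_i(\varphi)|\le2\|G_\tau(y-\cdot)-\varphi\|_2+o(1).$$
So along sites with profile $f$, we have $Y_{i_N}(y,\tau)\to G_\tau*f(y)$ at all rational $y$ and $\tau>0$.

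**Step 2: the amplification factor.** Fix a large $K$, and let $s_0$ be the first time at which $h=KH_*$. By (9), $s_0>t_1$. Consider $t\le s_0\wedge T$.

Pointwise, $|u|^3\lesssim|e^\beta z|^3+h^2|e^\beta v|$. While $\|v\|_2\le\|z\|_2/2$ we have $e^\beta\asymp(1+t)^{1/4}$, so (4) and (7) give
$$\|v(t)\|_2\lesssim\int_0^T(1+s)^{1/2}\|P_{s/2}u(0)\|_6^3\,ds+K^2H_*^2\int_0^t\|v\|_2\,ds .$$
The first integral has mean $O(T^{3/4}/N)=O(T^{-1/4}/\log N)$, so typically it is $o(T^{-1/4})$. Gronwall's inequality gives $\|v\|_2=o(T^{-1/4})$, which closes the bootstrap.

In the same way, $\mu\lesssim\|e^\beta z\|_4^4+h^2\|e^\beta v\|_2^2$. Using (5), (6), (8), (9) and Lemma 7, we get for large $N$
$$\mu\le C_1H_*^2,\qquad \|\partial u\|_2^2+|m-1|+|b|\lesssim1/t+H_*^2,\tag{10}$$
with constants independent of $K$.

Now let $t/T$ be bounded below. Since $\beta=O(\log N)$, (K2) shows that $U(t,0)-P_t$ is $P_{t/2}$ times an operator of norm $o(1)$ on $\ell^2$ and $\ell^\infty$. By (10), $\|u\|_2\to1$. Hence (8) gives
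$$e^{\beta(t)}=(1+o(1))\,(8\pi Dt)^{1/4}/\bar\sigma.\tag{11}$$

**Step 3: the limit.** Rescale at height $H_*$ around time $0$ and sites with profile $f$, up to time $s_0\wedge T$. Lemma 9 applies for every $\tau_->0$, and (11) identifies $\bar b=1/4\tau$. For $\tau\le t_1/T$, Lemma 7 and (11) give
$$|Z_N-(8\pi\tau)^{1/4}Y_{i_N}|\le C\tau+o(1).$$
So the limit satisfies $|Z-(8\pi\tau)^{1/4}G_\tau*f|\le C\tau$. Letting the starting time in its Duhamel formula tend to zero gives (2). Thus $Z=Z_f$.

**Step 4: the time $s_0$.** Suppose that $s_0/T\ge q$ along a subsequence, for some $q\in(q_*,1]$. Choose a profile with $\mathcal T(f)<q$. Step 3 bounds $Z_f$ by $K$ up to time $q$, which is a contradiction. So $\limsup s_0/T\le q_*$.

If $t\le s_0$ and $t/T\to\tau<q_*$, center at a maximum of $|u(t)|$. Lemma 8 gives
$$\limsup h(t)/H_*\le C_0(q_*-\tau)^{-1/2}.$$
For $\tau=0$ this follows from (9), after enlarging $C_0$. Consequently, for large $N$,
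$$q_*-\frac{C_0^2}{K^2}-o(1)\le\frac{s_0}T\le q_*+o(1),\qquad \gamma h(t)^2(s_0-t)\le2C_0^2\quad(t\le s_0).\tag{12}$$
Indeed, a violation of the last bound would have $s_0-t\ge2C_0^2T/K^2$. Its limiting time would then satisfy $\tau<q_*$, contradicting the preceding estimate.

Since $K$ is arbitrary and $\|u\|_2\to1$, Lemma 1 follows. ∎

### B.5 Proof of Theorem 2

Part (a) follows from (10) and (12), with $K$ large.

For (b) and (c), take a small $\theta>0$ and $K^2\ge2C_1/\theta$. Put $H_n=2^nKH_*$ and $T_n=1/(\gamma H_n^2)$. Let $s_n$ be the first time at which $h=H_n$, and let $\bar h$ be the running maximum of $h$. Let $t^\dagger$ be the first time after $s_0$ at which
$$h=N^{-1/8}\qquad\text{or}\qquad\mu=\theta\bar h^2 .$$
By (10), $t^\dagger>s_0$. By (5), (6), (9) and (10),
$$|b|+|m-1|\lesssim\theta H_n^2\quad\text{on }[t_1,\ s_{n+1}\wedge t^\dagger].\tag{13}$$

**Step 1: the maximum keeps doubling.** We claim that if $\theta$ is small enough, then for each admissible $K$ and all large $N$,
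$$s_{n+1}\wedge t^\dagger\le s_n+T_n\qquad\text{whenever }s_n\le t^\dagger .$$
Otherwise there are counterexamples with $\theta\to0$ and $K\to\infty$, and with $N\to\infty$ fast enough that (12) and (13) hold. Take the first failing $n$ in each.

For $k<n$ and $t\in[s_k,s_{k+1}]$, we have $h\le2H_k$ and $s_n-t\le\frac43T_k$. Together with (12), this gives $h(t)^2(s_n-t)\lesssim1$ for all $t\le s_n$.

Rescale at height $H_n$ around $s_n$ and a maximum of $|u(s_n)|$. Since $(s_n-t_1)/T_n\to\infty$, Lemma 9 and (13) produce a solution of $Z_\tau=Z_{yy}+Z^3$ on $\mathbb R\times(-\infty,1]$. It satisfies
$$|Z|\le2,\qquad |Z(0,0)|=1,\qquad |Z|\le C|\tau|^{-1/2}\ \text{ for }\tau<0 .$$
By (Q1), $Z(\cdot,0)\equiv\pm1$. By uniqueness of bounded solutions, $|Z|=(1-2\tau)^{-1/2}$ afterwards. This contradicts $|Z|\le2$ and proves the claim.

Summing over $n$ gives $t^\dagger\le s_0+\frac43T/K^2$. So $|t^\dagger/T-q_*|<\varepsilon$ for large $K$.

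**Step 2: growth is confined to $\mathcal I$.** Fix $\theta$ so small that Step 1 holds and (13) gives $|b|T_n\le\frac14$. Then choose, in order:

1. $\theta'\in(0,\frac14]$ such that $4\theta'^2\|u\|_2^2\le\theta/2$ at all times;
2. $a<1$ such that $|\mathcal I|\le N^{(1+\varepsilon)/2}$;
3. $K$ so large that also $\theta'K>C_0(q_*/a^2-q_*)^{-1/2}$.

There is a constant $R$ with the following property for large $N$. If $s_n\le t^\dagger$ and $|u(s_n)|\le\theta'H_n$ within distance $R/H_n$ of a site $i$, then $|u_i|\le2\theta'H_n$ on $[s_n,s_{n+1}\wedge t^\dagger]$.

To see this, suppose there were counterexamples with $R,N\to\infty$. Rescale them at height $H_n$ around $i$ and $s_n$, with $\tau_-=-1$. Step 1 gives $\tau_+\le1$, and the limit has $|Z(\cdot,0)|\le\theta'$. Comparison with $\dot x=x/4+x^3$ gives $|Z|\le e^{1/2}\theta'<2\theta'$ on $[0,\tau_+]$, a contradiction.

Now let $i\notin\mathcal I$. By Steps 1 and 3 of Appendix B.4, Lemma 8 and the choice of $K$, we have $|u(s_0)|\le\theta'H_0$ within distance $2R/H_0=O(\ell)$ of $i$. This holds uniformly in $i$ for large $N$. By induction, $|u(s_n)|\le\theta'H_n$ within distance $2R/H_n$ of $i$ whenever $s_n\le t^\dagger$. With $H=\bar h(t^\dagger)$, we conclude that
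$$|u_i(t^\dagger)|\le2\theta'H\qquad(i\notin\mathcal I).\tag{14}$$

**Step 3: the change is irreversible.** Suppose first that $\mu(t^\dagger)=\theta H^2$. Then (14) gives $\theta H^2\le\theta H^2/2+|\mathcal I|H^4$, so
$$H^2\ge\tfrac\theta2N^{-(1+\varepsilon)/2}.$$
Also $h(t^\dagger)^2\ge\theta H^2/\|u\|_2^2>4\theta'^2H^2$. In the other case, $h(t^\dagger)=H=N^{-1/8}$. In both cases the maximum lies in $\mathcal I$ by (14), and (c) follows.

Let $n$ be the last index with $s_n\le t^\dagger$. Since $H\gg H_0$, we have $n\ge1$. Put $\Delta=\|u(t^\dagger)-u(s_{n-1})\|_2$. As $t^\dagger-s_{n-1}\le5T_n$,
$$E(s_{n-1})-E(t^\dagger)=\int_{s_{n-1}}^{t^\dagger}\|\dot u\|_2^2\,dt\gtrsim H^2\Delta^2 .$$

In the first case, $\mu$ rises from at most $\theta H^2/4$ to $\theta H^2$. Its increment is $O(H^2\Delta)$, so $\Delta\gtrsim\theta$. In the second case, $\Delta\ge H/2$ and $H^4=N^{-1/2}$. In both cases (9) gives
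$$E(t^\dagger)\le CH_*^2-cN^{-(1+\varepsilon)/2}.$$
By (5), $\mu\gtrsim N^{-(1+\varepsilon)/2}$ at all later times, which proves (b). ∎

### B.6 Proofs of Theorem 3(a) and Proposition 4

**A continuum limit for $d=2$.** Consider any vectors $u$, on tori with $L\to\infty$, such that
$$\mu\to0,\qquad N\mu\to\infty,\qquad \mathcal J\lesssim\mu.\tag{15}$$
Put $\epsilon=\sqrt\mu$, and let $\Pi$ project onto frequencies $|k|\le\sqrt\epsilon$. Then $\|u-\Pi u\|_2^2\lesssim\epsilon$. By (GN),
$$\|u-\Pi u\|_4^4=o(\mu),\qquad \|u-\Pi u\|_6^3=o(\mu),\qquad \|u\|_6^3\lesssim\mu .$$

Regard $\Pi u$ as a trigonometric polynomial, and set $\varphi(y)=\epsilon^{-1}(\Pi u)(y/\epsilon)$. This is a function on a torus of side $\epsilon L\to\infty$. For products of up to six such band-limited functions, lattice sums equal integrals. Hence
$$\int\varphi^2\to1,\qquad \int\varphi^4\to1,\qquad D\int|\nabla\varphi|^2\le\langle u,\Omega u\rangle/\mu+o(1).\tag{16}$$

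By averaging, there are a horizontal and a vertical strip of unit width on which $\varphi$ has $H^1$ norm $o(1)$. Cutting off smoothly inside these strips gives a function on $\mathbb R^2$ that still satisfies (16).

**The barrier.** Let $d=3$, or let $d=2$ and $\Gamma<\Gamma_c$. We claim that for some $\mu_0>0$,
$$\mu\le\mu_0\ \Longrightarrow\ E\ge c\mu-C/N.\tag{17}$$

For $d=3$, (GN) gives $\mu\lesssim\mathcal J^{3/2}+1/N$. Hence $\mu\lesssim\mu^{1/3}\mathcal J+1/N$, and (17) follows from (5).

For $d=2$, a failure of (17) gives a sequence, indexed by $j$, with $\mu\to0$ and $E<\mu/j-j/N$. By (5) it satisfies (15). Then (5), (16) and (Q2) give
$$E/\mu\ge\frac D2\int|\nabla\varphi|^2-\frac\gamma4-o(1)\ge\frac D4(\Gamma_c-\Gamma)-o(1),$$
a contradiction.

By (9), (17) and the monotonicity of $E$, $\mu$ never reaches $\mu_0$. Therefore $\mu+\mathcal J\lesssim1/t_1$ for all $t\ge t_1$. For $d=2$, this and (9) prove Theorem 3(a). For $d=3$, we get $\mu\lesssim t_1^{-3/2}+1/N\lesssim\log N/N$. The bound on the loss follows from (3) and (17). ∎

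### B.7 Proof of Theorem 3(b) and (c)

Here $d=2$ and $\gamma>0$. Define $\mathcal M$ as the set of nonempty finite sums of masses $\|\psi\|_2^2$, where $\psi$ ranges over the nonzero $H^1(\mathbb R^2)$ solutions of $\Delta\psi-\psi+\psi^3=0$.

These solutions are the critical points of the analytic functional $I=\frac12\|\psi\|_{H^1}^2-\frac14\int\psi^4$, whose Hessian is the identity minus a compact operator. Pohozaev's identity gives $\|\psi\|_2^2=\frac12\int\psi^4=2I(\psi)$. By (Q4), $I$ is locally constant on its critical set. Since $H^1$ is separable, $\mathcal M$ is countable.

One-signed solutions have mass $\Gamma_c$. If $\psi$ changes sign, each part satisfies $\|\psi_\pm\|_{H^1}^2=\int\psi_\pm^4$, so (Q2) gives $\int\psi_\pm^4\ge2\Gamma_c$. Thus $\mathcal M\subset\{\Gamma_c\}\cup[2\Gamma_c,\infty)$.

**Lemma 10.** *If $\Gamma\notin\mathcal M$, there are $A,\mu_0,c>0$ such that $E\le0$ and $A/N\le\mu\le\mu_0$ imply $\|\nabla E\|_2\ge c\mu$.*

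*Proof.* Otherwise there is a sequence satisfying (15), with $E\le0$ and $\|\nabla E\|_2=o(\mu)$. By (4), $\mathcal N=\gamma u^3+o(\mu)=\gamma(\Pi u)^3+o(\mu)$ in $\ell^2$.

Testing the gradient against $u$ gives $b=\langle u,\Omega u\rangle-\gamma\mu+o(\mu)$. By (5), $\langle u,\Omega u\rangle\le(\gamma/2+o(1))\mu$. So along a subsequence $b/\mu\to-\nu$, with $\nu\ge\gamma/2$. Applying $\Pi$ to the gradient gives
$$-\Omega\Pi u-\nu\mu\,\Pi u+\gamma\,\Pi\big((\Pi u)^3\big)=o(\mu)\quad\text{in }\ell^2 .$$

We rewrite this in terms of $\varphi$. On the retained frequencies, $\omega=(D+o(1))|k|^2$. The part of $\varphi^3$ removed by $\Pi$ is bounded in $L^2$ and has frequencies above $\epsilon^{-1/2}$. Hence
$$D\Delta\varphi-\nu\varphi+\gamma\varphi^3\to0\quad\text{in }H^{-1}.$$
The cutoff preserves this, because its error terms are supported in the strips.

Write $\varphi(y)=\sqrt{\nu/\gamma}\,\psi(\sqrt{\nu/D}\,y)$. Then $\psi$ satisfies the hypotheses of (Q3), and $\|\psi\|_2^2\to\Gamma$. So $\Gamma\in\mathcal M$, a contradiction. ∎

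For a function $\phi$ on the unit torus, put $\phi_L(x)=L^{-1}\phi(x/L)$ and $\mathcal E(\phi)=\frac D2\int|\nabla\phi|^2-\frac\gamma4\int\phi^4$.

**Lemma 11.** *Let $\phi$ be a real trigonometric polynomial with $\int\phi^2=1$, and let $\epsilon>0$. There is $\tau>0$ such that the following hold with probability bounded away from zero. On $[0,\tau N]$ we have $\mu\lesssim\log N/N$. At time $\tau N$,*
$$\|u-\phi_L\|_2+L\|\partial(u-\phi_L)\|_2\le\epsilon,\qquad |NE-\mathcal E(\phi)|\le\epsilon .$$

*Proof.* Constants in this proof may depend on $\phi$ but not on $\tau$. Put $M=\tau^{-2}$. Split $\zeta=\zeta_0+\zeta'$, where $\zeta_0$ is the projection onto the finitely many frequencies of $\phi$. The event $\|\zeta_0-M\phi_L\|_2\le1$ is independent of $\zeta'$. Its probability is positive and does not depend on $L$.

For small $\tau$, with probability at least $\frac12$ we have, for all $t\le2\tau N$,
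$$\|P_t\zeta'\|_2^2\asymp\frac N{1+t},\qquad \|P_t\zeta'\|_\infty\lesssim(1+t)^{-1/2}\Big(\frac N{1+t}\Big)^{1/10}.$$
The first bound follows from Chebyshev's inequality at dyadic times, as in (8).

For the second, $\mathbb E\|P_t\zeta'\|_{20}^{20}\lesssim N(1+t)^{-10}$. The probability of exceeding this mean by a factor $CN/(1+t)$ is at most $(1+t)/CN$. For large $C$ these probabilities have a small sum over dyadic $t\le N$. Now apply (K1) with $p=20$.

Intersect these two events with the typical ones. Lemma 7 then applies on $[0,\tau N]$ with
$$n=(1+t)^{-1/2}+M/L,\qquad \eta=N^{-1/2}\big(N/(1+t)\big)^{1/10}.$$
The bound on $\mu$ follows from (9) before $t_1$, and from $h\lesssim\eta$ afterwards.

At $t=\tau N$ we have $\delta\asymp\tau^{4/5}$ and $\beta=O(\log N)$. So $U(t,0)=1+O(\tau)+o(1)$ on the frequencies of $\phi$. Consider $\frac L{\bar\sigma M}(z+v)$ in the norm $\|\cdot\|_2+L\|\partial\cdot\|_2$. The contribution of $\zeta'$ is $O(1/\tau M)=O(\tau)$, and that of $v$ is $O(\tau^{3/10})$. This vector therefore equals $\phi_L+O(\tau^{3/10})+o(1)$.

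By (6), $m-1=O(1/\tau N)$, so $\|u\|_2\to1$ and the same estimate holds for $u$. The estimate on $E$ follows from (5) and (GN). Finally, take $\tau$ small. ∎

**Proof of (b).** Since $\Gamma>\Gamma_c$, concentrating a normalized cutoff of $Q$ shows that $\mathcal E$ is unbounded below on $\{\int\phi^2=1\}$. Hence, for any fixed $A'$, Lemma 11 gives a time $O(N)$ at which $E\le-A'/N$ and $\mu=o(1)$, with probability bounded away from zero.

For $A'$ large, (5) gives $\mu\ge A/N$ from then on. While $\mu\le\mu_0$, Lemma 10 gives
$$\tfrac d{dt}|E|=\|\nabla E\|_2^2\gtrsim\mu^2\gtrsim E^2 .$$
So $\mu$ reaches $\mu_0$ within a further time $O(N)$.

During its last passage from $\mu_0/2$ to $\mu_0$, the vector $u$ travels an $\ell^2$ distance bounded below, while $\|\nabla E\|_2\ge c\mu_0/2$. So $E$ drops by a positive constant. By (5), $\mu$ stays above a positive constant forever. ∎

**Proof of (c).** Write $u=a/L+f$, where $a$ is a scalar and $f$ has mean zero. Put $\varrho=L\|\partial f\|_2$, so that $\|f\|_2\lesssim\varrho$.

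Suppose that $\varrho\le1$ and $E\le0$. Then $\mu+\mathcal J\lesssim1/N$, so $a^2+\|f\|_2^2=1+o(1)$. Expanding the fourth power and using (GN) gives $N\mu=1+4\|f\|_2^2+O(\varrho^3)+o(1)$.

The quantity $N\langle f,\Omega f\rangle$ is at least $(4\pi^2D-o(1))\|f\|_2^2$, and also at least $c\varrho^2$. Since $\gamma<2\pi^2D$, (5) gives
$$NE\ge-\gamma/4+c\varrho^2-C\varrho^3-o(1).$$

Fix a small $\varrho_0$, and apply Lemma 11 with $\phi\equiv1$ and $\epsilon\ll\varrho_0^2$. Because $E$ decreases, $\varrho$ never reaches $\varrho_0$ afterwards. Hence $\mu\lesssim1/N$ for all $t\ge\tau N$. ∎

### B.8 Verification of the data models

Property (S1) is immediate for both families.

**Ising.** The gap of the transfer matrix gives exponential decay and convergence of the second and fourth cumulants. By (Q6), the absolute sum in (S2) equals $|\kappa_n(\sum_iX_i)|/N$.

Up to sign, this is the $n$-th derivative at zero field of $N^{-1}\log(\Lambda_+^N+\Lambda_-^N)$, where $\Lambda_\pm$ are the eigenvalues of the transfer matrix. That function is analytic and uniformly bounded on a fixed disc. Cauchy's estimate gives (S2). The added noise changes only the variance, and it gives (S3).

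Without noise, $\lambda_y(k)=(\cosh2J_y-\sinh2J_y\cos k)^{-1}$. The derivative of $\lambda_0/\lambda_1$ with respect to $\cos k$ is $-\sinh(2J_1-2J_0)\lambda_0^2<0$. Its sign persists under small noise, which gives (S4).

In a field $x$, the limiting magnetization of class 1 is $\chi\sinh x/\sqrt{1+\chi^2\sinh^2x}$, with $\chi=e^{2J_1}$. Its third derivative at zero is $\bar\kappa=\chi-3\chi^3$. This gives the formula in Section 4.

**NLGP.** Write $X_i=\psi(\tilde X_i)$. Since $\psi'$ is analytic and bounded on a strip, $\|\psi^{(k)}\|_\infty\le C^k(k-1)!$. There are $(n-2)!/\prod_a(d_a-1)!$ trees with degrees $(d_a)$, and at most $4^n$ degree sequences. So (Q5) gives (S2).

For (S3), the spectrum of $\tilde X$ is bounded below, by Poisson summation. Hence $X$ has a density, and $\tilde X=X'+cX''$, where $X'$ is Gaussian and $X''$ is independent white noise. Put $p_j=\min(\theta_j^2,1)$.

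For $|x|\le1$, the laws of $\psi(x+cX_j'')$ have bounded support, and their densities form a compact set in $L^1$. Their characteristic functions at $\theta_j$ are therefore at most $e^{-cp_j}$ in modulus. Conditioning on $X'$ gives
$$|\mathbb Ee^{i\langle\theta,X\rangle}|\le\mathbb E\exp\Big(-c\sum_jp_j(1-|X_j'|)_+\Big).$$
The sum has mean at least $c\sum_jp_j$ and squared Lipschitz constant at most $C\sum_jp_j$. By Gaussian concentration, the right side is at most $2e^{-c\sum_jp_j}$.

For (S4), the limiting covariances are
$$c_y(x)=\frac{\arcsin(a\,e^{-|x|^2/\xi_y^2})}{\arcsin a},\qquad a=\frac{2g^2}{1+2g^2}.$$
Convexity of $\arcsin$ gives $c_0(x)\le e^{-(\xi_0^{-2}-\xi_1^{-2})}c_1(x)$ for $x\ne0$, and $\lambda_1(0)\le(1+\sqrt\pi\,\xi_1)^d$. Also $\lambda_0(0)\ge1$.

Under the condition of Section 2.3, every off-diagonal entry $\Omega_x$ is therefore negative. So $\omega(k)=\sum_{x\ne0}|\Omega_x|(1-\cos k\cdot x)$, and (S4) follows, with isotropy from the lattice symmetries.

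It remains to justify the limits used in Section 4. As $g\to0$, in every Gaussian $L^p$ with $p<\infty$,
$$\psi'=1+O(g^2),\qquad \psi''=O(g^2),\qquad \psi'''=-2g^2+O(g^4).$$
The four star-shaped trees in (Q5) then give $\bar\kappa=-8g^2\chi^3+O(g^4)$, while $D$ has a positive limit.

As $\xi_1=2\xi_0\to0$, we have $\chi\to1$, $\alpha\to2$ and $D\to0$. In this limit $\bar\kappa$ tends to the marginal excess kurtosis, which tends to $-2$ as $g\to\infty$. ∎
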